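\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\N{\mathcal{N}}
\def\B{\mathcal{B}}
\def\K{\mathcal{K}}
\def\D{\mathcal{D}}
\def\O{\mathcal{O}}
\def\Av{{\rm Av}}
\def\Err{{\rm Err}}
\def\dep{{\rm dep}}

\title{A regularized low rank model for range-limited sensor network localization with a benign landscape in bounded dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonconvex formulations of sensor network localization in which distances are measured only within a radio range. The $n$ sensors are uniformly distributed in a convex body, and the range may be as small as a constant multiple of the connectivity threshold. We give a smooth modification of the variance-regularized s-stress whose second order critical points are all global minimizers once the search dimension exceeds a constant depending only on the body. With a suitable penalty parameter, these points localize the network with an error proportional to the relative measurement error, uniformly in $n$. For exact data, the local minimizers of the limiting constrained problem are precisely the congruent copies of the true configuration. For the unmodified regularized s-stress, we prove that every second order critical point in dimension $r$ has error $\O(r^{-1/2})$ plus a noise term, again uniformly in $n$.
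\end{abstract}

\section{Introduction}
\subsection{Low rank models for sensor network localization}
This paper concerns the local minimizers of the problem
\begin{equation}\label{SNL}
\min\Big\{ f(Y):=\tfrac12\Av\big((u(Y)-b)^2\big)-\tau\Psi_1(Y):\ Y\in\R^{n\times r}\Big\}
\end{equation}
and of a modification of it. The unknown sensors $z_1,\dots,z_n\in\R^d$ are the rows of a matrix $Z$. The edge set $\N$ consists of the pairs with $\|z_i-z_j\|\le\rho$, and a distance $d_{ij}$ is measured on each edge. The symbol $\Av$ denotes the average over $\N$. With $y_i$ the $i$th row of $Y$,
\[
u_{ij}(Y):=\frac{\|y_i-y_j\|^2}{\rho^2},\qquad b_{ij}:=\frac{d_{ij}^2}{\rho^2},\qquad \Psi_1(Y):=\frac1{n^2}\sum_{p,q}\|y_p-y_q\|^2 .
\]
The first term of $f$ is the s-stress. The second is the regularizer of Biswas et al.\ \cite{BLTYW}, which comes from maximum variance unfolding \cite{WS}. Problem \eqref{SNL} is a Burer--Monteiro factorization \cite{BM} of a semidefinite relaxation. Its objective is that of Tang, Toh, Xiao and Ye \cite{TTXY} divided by $|\N|\rho^4$, with $\tau=\lambda n/(2|\N|\rho^4)$. Their model also has exact anchor constraints, to which we return in Corollary~\ref{cor-anchor}.

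Tang et al.\ observed that solving the model with $r=20$, and refining in dimension $d=3$, localizes random networks of up to $10^4$ sensors, while a direct search in dimension $3$ ends at poor solutions. They chose $r$ by the logarithmic rank bound of So, Ye and Zhang \cite{SYZ}. That bound provides an approximate solution of low rank, but it does not say that local search finds one. The question left by their experiments is whether a small search dimension provably suffices for range-limited networks, however large the network is.

The available landscape results do not answer it. General guarantees for the Burer--Monteiro method need $r$ of order $\sqrt{|\N|}$ \cite{BVB}, and this order cannot be lowered for general semidefinite programs \cite{WW}. Criscitiello, McRae, Rebjock and Boumal \cite{CMRB} proved the first guarantees specific to the s-stress. They were improved to $r\ge2(d+1)$ by Criscitiello \cite{Cri} and to $r\ge d+1$ by Yan and Zhao \cite{YZ}. These theorems require all pairwise distances, measured exactly. On random geometric graphs, guarantees are known for methods of other kinds, including shortest path methods \cite{KO}, the global optimum of maximum variance unfolding \cite{AP}, and semidefinite relaxation \cite{JM}.

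\subsection{Localization under tension}
We answer the question for sensors drawn independently and uniformly from a convex body $\Omega$, with $\rho\ge C(\log n/n)^{1/d}$. Below a constant multiple of this range the graph is disconnected with high probability \cite{Pen}. We measure the error by
\[
\Err(Y):=\frac1{n^2}\sum_{p,q}\big|\,\|y_p-y_q\|^2-\|z_p-z_q\|^2\big| .
\]
The mean square position error after a rigid alignment is at most $C\,\Err(Y)$; see Lemma~\ref{lem-align}.

Our main result concerns a model in which each edge acts as a cable. It pulls with a small constant tension $\kappa$, and it resists being longer than its measurement. To balance the tension, we add repulsion at the border of the network. Call a sensor \emph{sparse} if its degree is at most $3/4$ of the maximum degree. The \emph{rim} $\B$ consists of the sensors within two hops of a sparse sensor. The \emph{core} $\K$ consists of the $\lceil n/2\rceil$ sensors farthest from $\B$ in hop count. Both sets are found by breadth-first search. Put
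\[
\Psi_2(Y):=\frac1{|\B||\K|}\sum_{p\in\B}\sum_{q\in\K}\|y_p-y_q\|^2,\qquad \Psi:=\Psi_1+\Psi_2 .
\]
The model is
\begin{equation}\label{CAB}
\min\Big\{F(Y):=\Av\Big(\frac{(u(Y)-b)_+^3}{3\tau^2}+\kappa\, u(Y)\Big)-\Psi(Y):\ Y\in\R^{n\times r}\Big\},
\end{equation}
and its limit as $\tau\to0$ is
\begin{equation}\label{HARD}
\min\big\{\kappa\Av(u(Y))-\Psi(Y):\ u(Y)\le b,\ Y\in\R^{n\times r}\big\}.
\end{equation}
The function $F$ is twice continuously differentiable, and its value and gradient cost $\O((n+|\N|)r)$ operations.

Theorem~\ref{thm-main} shows that, for $r$ above a constant depending only on $\Omega$, every second order critical point of \eqref{CAB} is a global minimizer. This holds for all measurements and all $\tau>0$. If the measurements have relative error $\eta\le\tau$, every such point has $\Err\le C\tau$. With exact measurements, every local minimizer of \eqref{HARD} is congruent to $Z$. To our knowledge, this is the first model for range-limited networks with a benign landscape and exact recovery in a dimension independent of $n$. For comparison, the bound of Javanmard and Montanari \cite{JM} for their semidefinite relaxation is $C(n\rho^d)^5\eta/\rho^2$. It concerns the mean entrywise error of the centered Gram matrix, which is at most $2\,\Err$.

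For \eqref{SNL} itself we prove an approximate statement, Theorem~\ref{thm-orig}. With a suitable $\tau$, every second order critical point has error $\O(r^{-1/2})$ plus a noise term. In particular, $r\asymp\log n$ gives a vanishing error under independent centered noise of constant relative size, whenever $n\rho^d/\log n\to\infty$.

The proof of Theorem~\ref{thm-main} has two parts. First, the columns of a critical point solve an eigenvalue problem for a weighted Laplacian with weights at least $\kappa$. The geometry of the graph bounds the multiplicity by a constant, so critical points are rank deficient. Second, the tension causes no bias: $Z$ is an exact, sharp minimizer of \eqref{HARD} on the finite random graph. This is the longer part.

Several ideas come from earlier work. The stress matrix is that of Connelly \cite{Con}. The relation between unfolding and Laplacian eigenspaces appears in \cite{SBXD}, and \cite{GHW} uses it to bound the dimension of an optimal unfolding in terms of treewidth. Restricting an unfolding to a few Laplacian eigenvectors was proposed as a heuristic in \cite{WSZS}. Optimality of rank deficient second order critical points is due to \cite{JBAS}. Our chains are canonical paths in the sense of \cite{DS}, and local affine relations on cliques are used in \cite{JM}. The averaging of test directions in Theorem~\ref{thm-orig} follows \cite[Lemma 3.3]{CMRB}; see also \cite{McR,MMMO}.

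\subsection{Organization}
Section~\ref{sec-crit} treats critical points on an arbitrary connected graph. Section~\ref{sec-geo} develops the geometry of random networks. Section~\ref{sec-main} states and proves the main theorems.

\subsection{Notations}
We write $V:=[n]$, $D:=n\rho^d$ and $t_\pm:=\max\{\pm t,0\}$. The symbol $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\E_I$ is the average over a finite set $I$. An \emph{edge function} $g$ is a symmetric function on adjacent pairs, extended by $g_{ii}=0$. Operations on edge functions act edgewise. We put $a:=u(Z)$, so $0\le a\le1$. A vector $v\in\R^n$ is regarded as a one-dimensional configuration, and $\D(v):=\Av(u(v))$. A point is \emph{second order critical} if the gradient vanishes and the Hessian is positive semidefinite.

We assume ${\rm diam}\,\Omega\le1$, and write $\dep(x):={\rm dist}(x,\partial\Omega)$ and $B(x,s)$ for a closed ball. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $\Omega$.

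\section{Critical points of models under tension}\label{sec-crit}
\subsection{Preliminaries}
In this section the graph is any connected graph, and $\Psi$ is any nonnegative combination of the squared distances $\|y_p-y_q\|^2$. Given a convex $C^2$ function $\phi_e$ for each edge $e$, let
\[
\Phi(Y):=\Av\big(\phi(u(Y))\big)-\Psi(Y).
\]
Both $f$ and $F$ have this form. The function $\Phi$ is convex in $YY^\top$. Its gradient with respect to $YY^\top$ is the symmetric matrix $S$ defined by
\begin{equation}\label{eq-S}
v^\top Sv=\Av\big(\phi'(u(Y))\,u(v)\big)-\Psi(v),\qquad v\in\R^n .
\end{equation}
Direct differentiation gives $\nabla\Phi(Y)=2SY$ and, for $v\in\R^n$ and a unit vector $\xi\in\R^r$,
\begin{equation}\label{eq-hess}
\nabla^2\Phi(Y)[v\xi^\top,v\xi^\top]=2v^\top Sv+4\Av\big(\phi''(u(Y))\,u(Y\xi)\,u(v)\big).
\end{equation}
By convexity, every configuration $Y'$ in any dimension satisfies
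\begin{equation}\label{eq-cvx}
\Phi(Y)-\Phi(Y')\le\langle S,YY^\top\rangle-\langle S,Y'Y'^\top\rangle .
\end{equation}

\subsection{A spectral rank bound}
For $\kappa>0$, let $N_\kappa$ be the largest dimension of a subspace of $\R^n$ on which $\kappa\D\le2\Psi$. If $\phi_e'\ge\kappa$ for all $e$, then \eqref{eq-S} gives
\begin{equation}\label{eq-floor}
v^\top Sv\ge\kappa\D(v)-\Psi(v).
\end{equation}
Whenever \eqref{eq-floor} holds, a subspace on which $v^\top Sv$ vanishes has dimension at most $N_\kappa$. In particular, every critical point has rank at most $N_\kappa$. The next proposition includes a quantitative form of this fact. In it, $\ell>0$ is the minimum of $\D$ over unit vectors with zero mean.

\begin{proposition}\label{prop-land}
Suppose $\phi_e'\ge\kappa$ for all $e$ and $r>N_\kappa$. Let $Y\in\R^{n\times r}$ be centered, with $\|\nabla\Phi(Y)\|\le\epsilon$ and $\nabla^2\Phi(Y)\succeq-\epsilon I$. Put $M:=\max_e\phi_e''(u_e(Y))$. Then every configuration $Y'$, in any dimension, satisfies
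\[
\Phi(Y)-\Phi(Y')\le\frac\epsilon2\|Y\|+\Big(\frac\epsilon2+\frac{8M\epsilon^2}{\rho^4\kappa^2\ell^2}\Big)\|Y'\|^2 .
\]
In particular, every second order critical point minimizes $\Phi$ over all dimensions.
\end{proposition}

\begin{proof}
There is a unit vector $\xi$ such that $w:=Y\xi$ satisfies $2\Psi(w)\le\kappa\D(w)$. Indeed, either $Y$ has a kernel, or its column space has dimension greater than $N_\kappa$. By \eqref{eq-floor},
\[
\tfrac12\kappa\ell\|w\|^2\le\tfrac12\kappa\D(w)\le w^\top SY\xi\le\tfrac\epsilon2\|w\|,
\]
so $\|w\|\le\epsilon/(\kappa\ell)$. Every vector $v$ satisfies $u(v)\le2\|v\|^2/\rho^2$. Hence \eqref{eq-hess} gives $2S\succeq-(\epsilon+16M\rho^{-4}\|w\|^2)I$. Insert this and $\langle S,YY^\top\rangle\le\epsilon\|Y\|/2$ into \eqref{eq-cvx}. For the last statement take $\epsilon=0$ and use translation invariance.
\end{proof}

The threshold $N_\kappa$ depends neither on the measurements nor on the curvature of the functions $\phi_e$. This allows $\tau$ to tend to zero in \eqref{CAB} at a fixed rank.

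\section{Geometry of random networks}\label{sec-geo}
\subsection{Regular networks}
Let $\theta\le1/32$ be a small constant, to be fixed in Proposition~\ref{prop-sharp}, and put $h:=\theta\rho$. \emph{Until then, $c$ and $C$ do not depend on $\theta$}; a constant that may is written $C_\theta$. We always take $\rho$ and $\theta$ smaller than suitable constants depending on $\Omega$.

We use two elementary facts. For $x\in\Omega$ and $s\le1$, the set $\Omega\cap B(x,s)$ contains a ball of radius $cs$, obtained by shrinking an inscribed ball of $\Omega$ towards $x$. Also,
\begin{equation}\label{eq-layer}
{\rm vol}\{x'\in\Omega\cap B(x,s):\dep(x')\le t\}\le Cts^{d-1},
\end{equation}
because this set lies within distance $t$ of the boundary of the convex body $\Omega\cap B(x,s)$, whose surface area is at most $Cs^{d-1}$.

Choose a maximal $h/2$-separated subset of $\Omega$, and partition $\Omega$ into its Voronoi cells. Each cell has diameter at most $h$ and volume $\asymp h^d$.

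\begin{assumption}\label{ass}
\begin{itemize}
\item[(a)] Each cell $W$ contains between $\frac12$ and $2$ times $n\,{\rm vol}(W)/{\rm vol}(\Omega)$ sensors, and $D$ exceeds a large constant.
\item[(b)] $\{i:\dep(z_i)\le\rho\}\subset\B\subset\{i:\dep(z_i)\le3\rho\}$.
\item[(c)] $|\K|\ge n/2$, and $\dep(z_i)\ge c$ for all $i\in\K$.
\end{itemize}
\end{assumption}

Under (a), sensors can be counted by volume after enlarging or shrinking a set by $h$. Thus a ball of radius $s\ge h$ contains at most $Cns^d$ sensors. It contains at least $cns^d$ if it is centered in $\Omega$ and $2h\le s\le1$. In particular all degrees are $\asymp D$, and $|\N|\asymp nD$. With (b) and \eqref{eq-layer},
\begin{equation}\label{eq-rim}
|\B|\asymp n\rho,\qquad \#\{i\in\B:z_i\in B(x,s)\}\le Cn\rho s^{d-1}\quad(s\ge h).
\end{equation}

For $x\in\Omega$ let $J(x):=\{k:\|z_k-x\|\le\rho/16\}$, so $|J(x)|\asymp D$. Let $\mu_x$ and $\Sigma_x$ be the mean and covariance of the sensors in $J(x)$. A slab of width $s\rho$ contains at most $C(s+\theta)D$ of them, which is less than half for small constants $s$ and $\theta$. The same argument applies to $\K$ at unit scale. Therefore
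\begin{equation}\label{eq-cov}
\Sigma_x\succeq c\rho^2I,\qquad \Sigma_\K\succeq cI,
\end{equation}
where $\Sigma_\K$ is the covariance of the core.

\begin{lemma}\label{lem-random}
If $D\ge C_\theta\log n$, then Assumption~\ref{ass} holds with probability at least $1-n^{-2}$.
\end{lemma}

\begin{proof}
There are at most $n$ cells. Chernoff's inequality and a union bound give (a). They also show that every degree is within $1\%$ of $(n-1){\rm vol}(\Omega\cap B(z_i,\rho))/{\rm vol}(\Omega)$.

If $\dep(z_i)\ge\rho$, the whole ball $B(z_i,\rho)$ lies in $\Omega$, and such sensors exist. If $\dep(z_i)\le h$, a supporting hyperplane shows that at most $60\%$ of the ball lies in $\Omega$. So every sensor of depth at most $h$ is sparse, and every sparse sensor has depth less than $\rho$. This gives the second inclusion in (b).

Join $z_i$ to a nearest boundary point, and cut the segment into $\lceil2\dep(z_i)/\rho\rceil$ equal pieces. Choose a sensor in the cell of each division point, including the boundary point. This gives a walk from $i$ to a sparse sensor, and proves the first inclusion in (b). It also shows that the hop distance $l_i$ from $i$ to $\B$ satisfies
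\[
\dep(z_i)-3\rho\le\rho\, l_i\le2\dep(z_i)+\rho .
\]
By \eqref{eq-layer}, more than half of the sensors have depth at least some constant $c_1$. Every $i\in\K$ therefore has $\rho\, l_i\ge c_1-3\rho$, and so $\dep(z_i)\ge(c_1-4\rho)/2$. This proves (c).
\end{proof}

The rest of this section is deterministic, and Assumption~\ref{ass} is in force.

\subsection{Interpolation and chains}
Walks in the graph are not straight, so comparing them with segments leaves an error that does not vanish at $Y=Z$. We remove it by representing each point of a segment exactly as an affine combination of nearby sensors.

For $x\in\Omega$ and $t\in J(x)$, define $\alpha^{x,t}:=e_t+\beta^{x,t}\in\R^n$, where $e_t$ is a coordinate vector and
\[
\beta^{x,t}_k:=\frac{(z_k-\mu_x)^\top\Sigma_x^{-1}(x-z_t)}{|J(x)|}\quad(k\in J(x)),\qquad\beta^{x,t}_k:=0\quad(k\notin J(x)).
\]
By construction and \eqref{eq-cov},
\begin{equation}\label{eq-alpha}
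\sum_k\alpha^{x,t}_k=1,\qquad\sum_k\alpha^{x,t}_kz_k=x,\qquad|\beta_k^{x,t}|\le\frac{C\|x-z_t\|}{\rho D}.
\end{equation}

Let $\gamma\in\R^n$ have zero sum and be supported on a clique. For an edge function $g$ put $g[\gamma]:=-\frac12\sum_{k,l}\gamma_k\gamma_lg_{kl}$. This is linear in $g$, and $g[e_t-e_{t'}]=g_{tt'}$. For any two families of vectors $(v_k)$ and $(v_k')$, expansion shows that
\begin{equation}\label{eq-id}
g_{kl}=\langle v_k-v_l,v'_k-v'_l\rangle\quad\Longrightarrow\quad g[\gamma]=\Big\langle\sum_k\gamma_kv_k,\sum_k\gamma_kv_k'\Big\rangle .
\end{equation}

\begin{lemma}\label{lem-transfer}
Let $x,x'\in\Omega$ and $t,t'\in V$ be random, with $\|x-x'\|\le\rho/2$, $\|x-z_t\|\le h$ and $\|x'-z_{t'}\|\le h$. Suppose $\Pr(t=i)+\Pr(t'=i)\le C/n$ for all $i$. Then every edge function $g$ satisfies
\[
\E\,\big|g[\alpha^{x,t}-\alpha^{x',t'}]-g_{tt'}\big|\le C\theta\,\Av(|g|).
\]
\end{lemma}

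\begin{proof}
The set $J(x)\cup J(x')$ has diameter at most $5\rho/8$, so it is a clique. Put $\beta:=\beta^{x,t}-\beta^{x',t'}$. By \eqref{eq-alpha}, $|\beta_k|\le C\theta/D$. The quantity inside the expectation is at most
\[
\sum_l|\beta_l|\big(|g_{tl}|+|g_{t'l}|\big)+\tfrac12\sum_{k,l}|\beta_k||\beta_l||g_{kl}| .
\]
In the first sum, the expected coefficient of a given edge is at most $C\theta/(nD)$. In the second, it is at most $C\theta^2D^{-2}\,\Pr(\|z_t-z_k\|\le\rho)\le C\theta^2/(nD)$. Since $|\N|\asymp nD$, the lemma follows.
\end{proof}

Let $m:=\lceil2/\rho\rceil$, so that $m\rho\le3$. The \emph{chain} of a pair $(p,q)$ consists of the points
\[
x_j:=(1-j/m)z_p+(j/m)z_q,\qquad 0\le j\le m,
\]
and sensors $t_0,\dots,t_m$. We set $t_0:=p$ and $t_m:=q$. For $0<j<m$, the sensor $t_j$ is drawn uniformly from the cell of $x_j$, independently for different $j$. Since $\|x_{j+1}-x_j\|\le\rho/2$, consecutive sensors are equal or adjacent.

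\begin{lemma}\label{lem-cong}
If $p$ is fixed and $q$ is uniform on $V$ or on $\K$, then
\begin{equation}\label{eq-kernel}
\Pr(t_j=i)\le\frac{C}{n\,(j/m)^d}\qquad(0<j<m).
\end{equation}
If $(p,q)$ is uniform on $V\times V$ or on $\B\times\K$, then for every sensor $i$ and every edge $e$,
\begin{equation}\label{eq-cong}
\sum_{j=0}^m\Pr(t_j=i)\le\frac{Cm}{n},\qquad\sum_{j=0}^{m-1}\Pr(\{t_j,t_{j+1}\}=e)\le\frac{C_\theta m}{|\N|}.
\end{equation}
\end{lemma}

\begin{proof}
Write $s:=j/m$. For $x_j$ to lie in the cell of $i$, the point $z_q$ must lie in a fixed ball of radius $h/s$. This has probability at most $C(h/s)^d$. The cell contains at least $cnh^d$ sensors, which gives \eqref{eq-kernel}.

For $V\times V$, apply \eqref{eq-kernel} when $s\ge1/2$, and apply it with $p$ and $q$ exchanged otherwise. The endpoints contribute $2/n$. This proves the first bound in \eqref{eq-cong} in this case.

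For $\B\times\K$, the endpoints contribute at most $1/|\B|+1/|\K|\le Cm/n$. Let $0<j<m$, so $s\ge\rho/3$. The event $t_j=i$ forces $\|z_p-z_i\|\le s+h\le Cs$. By \eqref{eq-rim}, this has probability at most $Cs^{d-1}$. Together with \eqref{eq-kernel},
\[
\Pr(t_j=i)\le\frac{C}{ns}=\frac{Cm}{nj}.
\]
The function $\dep$ is concave and $1$-Lipschitz on $\Omega$, so Assumption~\ref{ass}(b),(c) give $cs\le\dep(x_j)\le3\rho+s$. Hence $t_j=i$ is possible only if $s\asymp\dep(z_i)+\rho$. The possible values of $j$ thus lie in an interval whose endpoints have bounded ratio, and the sum of $1/j$ over them is at most $C$. This proves the first bound.

At least one of $t_j,t_{j+1}$ is not an endpoint. Given $(p,q)$ and the other one, it is uniform on at least $c\theta^dD$ sensors. Therefore
\[
\Pr(t_j=i,\,t_{j+1}=i')\le\frac{\Pr(t_j=i)+\Pr(t_{j+1}=i')}{c\theta^dD}.
\]
Summing over $j$ gives the second bound.
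\end{proof}

\subsection{The true configuration is a sharp minimizer}
Fix a configuration $Y$ in any dimension $r\ge d$, and put
\[
g:=u(Y)-a,\qquad\Delta_{pq}:=\|y_p-y_q\|^2-\|z_p-z_q\|^2 .
\]
The first lemma says that long distances cannot grow much unless edges are stretched. It is essential that the coefficient of $\Av(|g|)$ is small.

\begin{lemma}\label{lem-upper}
We have
\[
\E_{V\times V}\Delta_++\E_{\B\times\K}\Delta_+\le C_\theta\Av(g_+)+C\theta\Av(|g|).
\]
\end{lemma}

\begin{proof}
Along the chain of $(p,q)$, let $\alpha^j:=\alpha^{x_j,t_j}$ and $\hat y_j:=\sum_k\alpha_k^jy_k$. Then $\hat y_0=y_p$ and $\hat y_m=y_q$. We have
\[
\|y_p-y_q\|^2\le m\sum_{j<m}\|\hat y_{j+1}-\hat y_j\|^2,\qquad\|z_p-z_q\|^2=m\sum_{j<m}\|x_{j+1}-x_j\|^2 .
\]
By \eqref{eq-alpha} and \eqref{eq-id}, it follows that $\Delta_{pq}\le m\rho^2\sum_{j<m}g[\alpha^{j+1}-\alpha^j]$. Let $(p,q)$ have either of the two laws, and let $j$ be uniform on $\{0,\dots,m-1\}$. Then
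\[
\E(\Delta_{pq})_+\le9\,\E(g_{t_jt_{j+1}})_++9\,\E\big|g[\alpha^{j+1}-\alpha^j]-g_{t_jt_{j+1}}\big| .
\]
The second bound in \eqref{eq-cong} controls the first term. The first bound in \eqref{eq-cong} lets us apply Lemma~\ref{lem-transfer} to the second term.
\end{proof}

The next lemma passes from distances to positions.

\begin{lemma}\label{lem-align}
Translate $Y$ and $Z$ so that both have mean zero on $\K$. Put $\delta_\K:=\E_{\K\times\K}|\Delta|$ and $\delta_p:=\E_{k\in\K}|\Delta_{pk}|+\delta_\K$. There is $Q\in\R^{r\times d}$ with $Q^\top Q=I$ such that, for all $p$,
\[
\|Q^\top y_p-z_p\|\le C\delta_p,\qquad\|y_p-Qz_p\|^2\le C\delta_p .
\]
In particular, $\frac1n\sum_p\|y_p-Qz_p\|^2\le C\,\Err(Y)$.
\end{lemma}

\begin{proof}
With $k',k''$ uniform on $\K$, centering gives
\begin{align*}
\langle y_p,y_k\rangle-\langle z_p,z_k\rangle&=-\tfrac12\big(\Delta_{pk}-\E\Delta_{pk'}-\E\Delta_{k'k}+\E\Delta_{k'k''}\big),\\
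\|y_p\|^2-\|z_p\|^2&=\E\Delta_{pk'}-\tfrac12\E\Delta_{k'k''}.
\end{align*}
Let $R:=\E_{k\in\K}[y_kz_k^\top]\Sigma_\K^{-1}$. Then
\[
R^\top y_p-z_p=\Sigma_\K^{-1}\,\E_{k\in\K}\big[z_k(\langle y_p,y_k\rangle-\langle z_p,z_k\rangle)\big],
\]
which has norm at most $C\delta_p$ by \eqref{eq-cov}. Consequently
\[
R^\top R-I=\E_{k\in\K}[(R^\top y_k-z_k)z_k^\top]\,\Sigma_\K^{-1}
\]
has norm at most $C\delta_\K$. If $\delta_\K$ is below a small constant, then $Q:=R(R^\top R)^{-1/2}$ satisfies the first bound. Otherwise $\delta_p\ge c$, and any $Q$ will do, since $\|y_p\|^2\le1+\delta_p$. The second bound follows from
\[
\|y_p-Qz_p\|^2=\|y_p\|^2-\|z_p\|^2-2\langle Q^\top y_p-z_p,z_p\rangle .
\]
Finally, $\E_V\delta_p\le6\,\Err(Y)$ because $|\K|\ge n/2$.
\end{proof}

The third lemma says that a displacement which is small on the rim cannot shorten many edges without lengthening others.

\begin{lemma}\label{lem-strain}
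For $\psi_1,\dots,\psi_n\in\R^d$, let $\varepsilon_{ij}:=\langle\psi_i-\psi_j,z_i-z_j\rangle/\rho^2$. If $\theta$ is below a constant depending on $\Omega$, then
\[
\Av(|\varepsilon|)\le C\Av(\varepsilon_+)+C\,\E_{p\in\B}\|\psi_p\| .
\]
\end{lemma}

\begin{proof}
Call an edge \emph{short} if its length is at most $\rho/4$, and let $\chi$ be the indicator of the short edges. We first bound the short edges.

Let $(x,x')$ be uniform on $\{(x,x')\in\Omega^2:\|x-x'\|\le\rho/2\}$, a set of volume $\asymp\rho^d$. Draw $t$ and $t'$ independently and uniformly from the cells of $x$ and $x'$. The density of $x$ is at most $C$, so $\Pr(t=i)\le C/n$, and likewise for $t'$. Moreover,
\begin{equation}\label{eq-pair}
c\,\chi_{ij}/|\N|\le\Pr(t=i,\,t'=j)\le C/|\N|\qquad((i,j)\in\N).
\end{equation}
The lower bound holds because the two cells of a short edge have all their points within $\rho/4+2h\le\rho/2$ of each other.

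Let $\gamma:=\alpha^{x,t}-\alpha^{x',t'}$ and $\hat\psi:=\sum_k\alpha^{x,t}_k\psi_k$. By \eqref{eq-alpha}, \eqref{eq-id} and symmetry,
\[
\E\,\varepsilon[\gamma]=2\rho^{-2}\,\E\langle\hat\psi,x-x'\rangle .
\]
Given $(x,t)$, the point $x'$ is uniform on $\Omega\cap B(x,\rho/2)$. Its mean is $x$ unless $\dep(x)<\rho/2$, and in that case $J(x)\subset\B$. Also,
\[
\E|\alpha_k^{x,t}|\le\Pr(t=k)+C\theta D^{-1}\Pr(k\in J(x))\le C/n .
\]
Using \eqref{eq-rim}, we obtain
\[
|\E\,\varepsilon[\gamma]|\le\frac C{n\rho}\sum_{k\in\B}\|\psi_k\|\le C\,\E_\B\|\psi\| .
\]
Now $|\varepsilon_{tt'}|=2(\varepsilon_{tt'})_+-\varepsilon_{tt'}$. Taking expectations and applying \eqref{eq-pair} and Lemma~\ref{lem-transfer} gives
\begin{equation}\label{eq-short}
\Av(\chi|\varepsilon|)\le C\Av(\varepsilon_+)+C\,\E_\B\|\psi\|+C\theta\Av(|\varepsilon|).
\end{equation}

Next we bound all edges by the short ones. For an edge $(i,j)$ put $x_s:=z_i+\frac s8(z_j-z_i)$ for $s=0,\dots,8$. Let $\alpha^0:=e_i$ and $\alpha^8:=e_j$. For $0<s<8$, let $\alpha^s$ be the average of $\alpha^{x_s,t}$ over $t\in J(x_s)$; its entries are at most $C/D$ in absolute value. The support of $\alpha^{s+1}-\alpha^s$ has diameter at most $\rho/4$. By \eqref{eq-id} and telescoping,
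\[
\varepsilon_{ij}=8\sum_{s=0}^7\varepsilon[\alpha^{s+1}-\alpha^s].
\]
The right side involves only short edges $(k,l)$ within distance $2\rho$ of $z_i$. The coefficient of $\varepsilon_{kl}$ is at most $C/D$ in absolute value if $\{k,l\}$ meets $\{i,j\}$, and at most $C/D^2$ otherwise. For a given $(k,l)$, the first case occurs for at most $CD$ edges $(i,j)$, and the second for at most $CD^2$. Hence $\Av(|\varepsilon|)\le C\Av(\chi|\varepsilon|)$. Combine this with \eqref{eq-short}, and absorb the last term by taking $\theta$ small.
\end{proof}

The three lemmas now combine into the inequality behind exact recovery.

\begin{proposition}\label{prop-sharp}
There are $\theta,\kappa_0>0$, depending only on $\Omega$, such that for every $\kappa\in(0,\kappa_0]$ and every configuration $Y$,
\begin{equation}\label{eq-sharp}
\big(\kappa\Av(u(Y))-\Psi(Y)\big)-\big(\kappa\Av(a)-\Psi(Z)\big)\ge\tfrac14\Err(Y)-C\Av\big((u(Y)-a)_+\big).
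\end{equation}
\end{proposition}

\begin{proof}
Let $\delta:=\E_{V\times V}|\Delta|+\E_{\B\times\K}|\Delta|$, so $\delta\ge\Err(Y)$. Take $Q$ from Lemma~\ref{lem-align} and put $\psi_p:=Q^\top y_p-z_p$. Then $\E_\B\|\psi\|\le C\delta$. On every edge,
\[
\|y_i-y_j\|^2\ge\|Q^\top(y_i-y_j)\|^2\ge\|z_i-z_j\|^2+2\langle\psi_i-\psi_j,z_i-z_j\rangle,
\]
that is, $g\ge2\varepsilon$. Thus $2\varepsilon_+\le g_+$ and $g_-\le2|\varepsilon|$. Lemma~\ref{lem-strain} gives
\begin{equation}\label{eq-gabs}
\Av(|g|)\le C_1\big(\Av(g_+)+\delta\big),
\end{equation}
with $C_1$ independent of $\theta$. By Lemma~\ref{lem-upper} and \eqref{eq-gabs},
\[
\Psi(Z)-\Psi(Y)=\delta-2\big(\E_{V\times V}\Delta_++\E_{\B\times\K}\Delta_+\big)\ge(1-C\theta)\delta-C_\theta\Av(g_+).
\]
Fix $\theta$ so that $C\theta\le1/2$ here, and let $\kappa_0:=1/(4C_1)$. Then \eqref{eq-gabs} gives $\kappa\Av(g)\ge-\frac14(\Av(g_+)+\delta)$. Adding the last two inequalities proves \eqref{eq-sharp}.
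\end{proof}

From now on $\theta$ is fixed, and $C_\theta$ is written $C$.

\subsection{The rank threshold is bounded}
\begin{proposition}\label{prop-rank}
If $0<\kappa\le\kappa_0$ and $\rho\le c\kappa$, then $N_\kappa\le C\kappa^{-d}$.
\end{proposition}

\begin{proof}
Let $\pi$ be the average of the uniform distributions on $V$ and on $\B$, and let $\|\cdot\|_\pi$ be the norm of $L^2(\pi)$. The uniform distributions on $V$, $\B$ and $\K$ are all at most $4\pi$, so $\Psi(v)\le C\|v\|_\pi^2$. Let $U$ be a subspace on which $\kappa\D\le2\Psi$. Then $\D(v)\le C\kappa^{-1}\|v\|_\pi^2$ on $U$.

Draw $p$ from $\pi$ and, independently, $q$ uniformly from $\K$. The law of $(p,q)$ is at most the sum of the two laws in Lemma~\ref{lem-cong}, so \eqref{eq-cong} holds for it. Fix $0<j_0<m$, put $H:=j_0/m$, and define the stochastic matrix $A_{pi}:=\Pr(t_{j_0}=i\mid p)$. By the Jensen and Cauchy--Schwarz inequalities and \eqref{eq-cong},
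\[
\|v-Av\|_\pi^2\le j_0\sum_{j<j_0}\E(v_{t_{j+1}}-v_{t_j})^2\le Cj_0m\rho^2\D(v)\le CH\D(v).
\]
Since $\rho\le c\kappa$, we can choose $j_0$ so that $H\asymp\kappa$ and the right side is at most $\frac14\|v\|^2_\pi$ on $U$. Then $\|Av\|_\pi\ge\frac12\|v\|_\pi$ on $U$.

Sum the square of this inequality over an orthonormal basis of $U$, and compare with the Hilbert--Schmidt norm of $A$ on $L^2(\pi)$. Using $\pi_i\ge1/(2n)$ and \eqref{eq-kernel},
\[
\tfrac14\dim U\le\sum_p\pi_p\sum_i\frac{A_{pi}^2}{\pi_i}\le2n\max_{p,i}A_{pi}\le CH^{-d}.\qedhere
\]
\end{proof}

\section{Landscape and recovery}\label{sec-main}
\subsection{The model under tension}
We can now prove the main theorem.

\begin{theorem}\label{thm-main}
Let $\Omega\subset\R^d$ be a convex body of diameter at most $1$. There are positive constants $\kappa_0,c,C$, depending only on $\Omega$, with the following property. Let $0<\kappa\le\kappa_0$ and $r_0:=\lceil C\kappa^{-d}\rceil$. Let $z_1,\dots,z_n$ be independent and uniform in $\Omega$, and suppose
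\[
C(\log n/n)^{1/d}\le\rho\le c\kappa .
\]
With probability at least $1-n^{-2}$, the following statements hold simultaneously for all $r\ge r_0$, all $\tau>0$ and all measurements $b$.
\begin{itemize}
\item[(i)] Every second order critical point of \eqref{CAB} is a global minimizer of $F$, even among configurations of arbitrary dimension.
\item[(ii)] Let $\eta:=\Av(|b-a|^3)^{1/3}$. Every second order critical point $Y$ of \eqref{CAB} satisfies
\[
\Err(Y)\le C\big(\tau+\eta^3/\tau^2\big).
\]
\item[(iii)] If $b=a$, the local minimizers of \eqref{HARD} are exactly the configurations congruent to $Z$.
\end{itemize}
\end{theorem}

\begin{proof}
Work on the event of Lemma~\ref{lem-random}. By Proposition~\ref{prop-rank}, we may choose $C$ so that $r_0\ge N_\kappa+2d$.

The functions $\phi_e(s)=(s-b_e)_+^3/(3\tau^2)+\kappa s$ are convex and $C^2$, with $\phi_e'\ge\kappa$. So (i) follows from Proposition~\ref{prop-land}.

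For (ii), let $Y$ be any configuration and put $s:=\Av((u(Y)-b)_+^3)^{1/3}$. Then $\Av((u(Y)-a)_+)\le s+\eta$. Proposition~\ref{prop-sharp} gives
\[
F(Y)-F(Z)\ge\frac{s^3-\eta^3}{3\tau^2}+\frac14\Err(Y)-C(s+\eta).
\]
The maximum of $Cs-s^3/(3\tau^2)$ over $s\ge0$ is a constant multiple of $\tau$, and $\eta\le\tau+\eta^3/\tau^2$. Therefore
\begin{equation}\label{eq-growth}
\Err(Y)\le4\big(F(Y)-F(Z)\big)+C\big(\tau+\eta^3/\tau^2\big).
\end{equation}
This shows that $F$ is coercive modulo translations, so minimizers exist. By (i), a second order critical point has $F(Y)\le F(Z)$, which proves (ii).

For (iii), let $G$ be the objective of \eqref{HARD}. By Proposition~\ref{prop-sharp}, every feasible $Y$ satisfies $G(Y)\ge G(Z)+\frac14\Err(Y)$. So the congruent copies of $Z$ are exactly the global minimizers.

Let $Y$ be a local minimizer. The constraints are convex in $Y$, and they are strictly satisfied at $0$ because the sensors are almost surely distinct. Hence the KKT conditions hold at $Y$. They read $SY=0$, where
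\[
v^\top Sv=\Av\big((\kappa+\omega)u(v)\big)-\Psi(v)
\]
for some multipliers $\omega\ge0$. This matrix satisfies \eqref{eq-floor}, so ${\rm rank}\,Y\le N_\kappa\le r-d$. After a rotation, $Y=[Y',0]$ with $d$ zero columns. Along the continuous curve
\[
Y_t:=[\sqrt{1-t}\,Y',\sqrt t\,Z],\qquad0\le t\le1,
\]
all squared distances are affine in $t$. So $Y_t$ is feasible and $G(Y_t)=(1-t)G(Y)+tG(Z)$. Local minimality forces $G(Y)\le G(Z)$, and hence $\Err(Y)=0$.
\end{proof}

\begin{remark}
The guarantee is algorithmic. Fix $\kappa=\kappa_0$ and $r=r_0$, suppose $\eta\le\tau\le1$, and start from any point of norm polynomial in $n$. By \eqref{eq-growth}, the centered points of the initial sublevel set lie in a ball of radius polynomial in $n$ and $1/\tau$. On such a ball, $M$ and the Lipschitz constant of $\nabla^2F$ are polynomially bounded. So is $1/\ell$, because the graph is connected. The cubic regularized Newton method finds a point with $\|\nabla F\|\le\epsilon$ and $\nabla^2F\succeq-\epsilon I$ in a number of iterations polynomial in the Lipschitz constant, the initial gap and $1/\epsilon$ \cite{NP}. Proposition~\ref{prop-land} with $Y'=Z$, followed by \eqref{eq-growth}, then gives $\Err\le C\tau$ after ${\rm poly}(n,1/\tau)$ iterations.
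\end{remark}

We now add the exact anchor constraints of \cite{TTXY}. Given anchors $o_k\in\R^d$ and a set $\mathcal G$ of sensor--anchor pairs, let
\[
\mathcal M:=\big\{Y\in\R^{n\times r}:\ \|y_i-(o_k,0)\|=\|z_i-o_k\|\ \text{ for all }(i,k)\in\mathcal G\big\}.
\]
This set is a smooth submanifold \cite[Proposition 3.1]{TTXY}. Let $I\subset V$ be the set of sensors that occur in $\mathcal G$.

\begin{corollary}\label{cor-anchor}
On the event of Theorem~\ref{thm-main}, if $r\ge r_0+|I|$, then every Riemannian second order critical point of $F$ on $\mathcal M$ satisfies the bound in (ii).
\end{corollary}

\begin{proof}
The rows outside $I$ are unconstrained, so the corresponding rows of $SY$ vanish. Consider the vectors $\xi\in\R^r$ whose first $d$ coordinates vanish and for which $Y\xi$ vanishes on $I$. They form a space of dimension at least $r-d-|I|\ge N_\kappa+d$. Each satisfies $(Y\xi)^\top S(Y\xi)=0$, so the vectors $Y\xi$ span a space of dimension at most $N_\kappa$. After a rotation of the last $r-d$ coordinates, we therefore have $Y=[Y^1,Y^2,0]$, where the first and last blocks have $d$ columns.

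We use the standard interpolation between two configurations (see \cite{BC}):
\[
Y_s:=\big[(1-s^2)Y^1+s^2Z,\ \sqrt{1-s^2}\,Y^2,\ s\sqrt{1-s^2}\,(Y^1-Z)\big],\qquad|s|<1 .
\]
Every squared distance in $Y_s$, including those to anchors, is $1-s^2$ times its value in $Y$ plus $s^2$ times its value in $Z$. So $Y_s$ is a smooth curve in $\mathcal M$, and by convexity $F(Y_s)\le F(Y)+s^2(F(Z)-F(Y))$. Second order criticality gives $F(Y)\le F(Z)$. Now apply \eqref{eq-growth}.
\end{proof}

With a bounded number of anchors of range $\rho$, we have $|I|\le CD$. At degree $D\asymp\log n$, a search dimension of order $\log n$ is therefore enough, which is the order proposed in \cite{TTXY}.

\subsection{The regularized s-stress}
We return to \eqref{SNL}. We use the matrix Hoeffding inequality \cite[Theorem 1.3]{Tro}: if $X_e$ are independent centered symmetric $n\times n$ matrices with $X_e^2\preceq A_e^2$ for fixed symmetric $A_e$, then
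\[
\Pr\Big(\Big\|\sum_eX_e\Big\|_{\rm op}\ge\nu\Big)\le2n\exp\Big(-\frac{\nu^2}{8\|\sum_eA_e^2\|_{\rm op}}\Big).
\]

\begin{theorem}\label{thm-orig}
Let the sensors be as in Theorem~\ref{thm-main}, with $C(\log n/n)^{1/d}\le\rho\le c$. Suppose $b=a+\zeta'+\zeta$. The part $\zeta'$ is arbitrary with $\Av(\zeta'^2)\le\eta^2$. Given the sensors, the $\zeta_e$ are independent and centered, with $|\zeta_e|\le\sigma\le1$. With probability at least $1-2n^{-2}$, for all $r\ge d$ and $\tau>0$, every second order critical point $Y$ of \eqref{SNL} satisfies
\[
\Err(Y)\le C\Big(\tau+\frac{\tau_*^2}{\tau}\Big),\qquad\text{where}\quad\tau_*^2:=\frac1r+\eta^2+\sigma\sqrt{\frac{\log n}{n\rho^d}} .
\]
In particular, $\Err(Y)\le C\tau_*$ when $\tau\asymp\tau_*$.
\end{theorem}

\begin{proof}
Work on the event of Lemma~\ref{lem-random}. We first bound the independent noise. Let $L$ be the graph Laplacian and $L^\dagger$ its pseudoinverse. For $e=(i,j)$ put $w_e:=(L^\dagger)^{1/2}(e_i-e_j)$. Then $\sum_ew_ew_e^\top\preceq I$, and $\|w_e\|^2$ is the effective resistance of $e$. The endpoints of $e$ have at least $cD$ common neighbors, namely the other sensors within $\rho/2$ of its midpoint. Hence $\|w_e\|^2\le C/D$. Apply the Hoeffding inequality with $X_e=\zeta_ew_ew_e^\top$ and $A_e=\sigma w_ew_e^\top$. With probability at least $1-n^{-2}$,
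\begin{equation}\label{eq-noise}
|\Av(\zeta\,u(v))|\le\nu\Av(u(v))\quad\text{for all }v\in\R^n,\qquad\nu:=C\sigma\sqrt{\log n/D}\le C .
\end{equation}

Let $Y$ be second order critical. Write $u:=u(Y)$ and $s:=\Av((u-a)^2)^{1/2}$, so that $\Av(u)\le1+s$. Here $\phi''=1$. Sum \eqref{eq-hess} over the columns $v$ of $Z$ and over an orthonormal basis of vectors $\xi\in\R^r$. This gives
\[
2r\langle S,ZZ^\top\rangle+4\Av(ua)\ge0 .
\]
Since also $\langle S,YY^\top\rangle=0$, formula \eqref{eq-S} yields
\[
\Av\big((u-b)(u-a)\big)+\tau\big(\Psi_1(Z)-\Psi_1(Y)\big)\le\frac2r\Av(ua)\le\frac2r(1+s).
\]
By the Cauchy--Schwarz inequality and \eqref{eq-noise}, applied to the columns of $Y$ and $Z$, the first term is at least $s^2-\eta s-\nu(2+s)$. By Lemma~\ref{lem-upper},
\[
\Err(Y)=\Psi_1(Z)-\Psi_1(Y)+2\,\E_{V\times V}\Delta_+\le\Psi_1(Z)-\Psi_1(Y)+Cs .
\]
Combining these bounds and maximizing over $s$,
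\[
\tau\Err(Y)\le\frac2r+2\nu+s\Big(\eta+\nu+\frac2r+C\tau\Big)-s^2\le C\Big(\frac1r+\nu+\eta^2+\tau^2\Big).\qedhere
\]
\end{proof}

\section{Conclusion}
Range-limited random networks in a convex region can be localized by local search in a dimension that does not grow with the number of sensors. For the model under tension, the landscape is benign, recovery from exact data is exact in the constrained limit, and measurement errors are amplified by at most a constant. For the regularized s-stress without anchors, every second order critical point has an error controlled by the search dimension and the noise alone.

We do not show that the s-stress itself is exactly benign on these graphs. The constants $\kappa_0$ and $r_0$ have not been optimized, and the new model has not been tested numerically. Convexity of $\Omega$ is used throughout. It remains open whether $r=d+1$ is enough for \eqref{CAB}.

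\end{document}
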